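\documentclass[12pt, reqno]{amsart}
\usepackage{amsthm, amsmath, amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\BE}{{\mathbb E}}
\newcommand{\BP}{{\mathbb P}}
\newcommand{\BQ}{{\mathbb Q}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{How Much Load Can Freest-Charger Routing Carry?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simple way to dispatch electric vehicles is to restrict them to a tree of efficient routes and send each one to the station with the largest fraction of free chargers. We ask how light the load must be for this rule to guarantee that almost every vehicle finds a free charger. We assume Poisson arrivals and exponential charging times, with rates that depend on the vehicle type and the station, and study long-run averages in the many-server regime. In the worst case over trees with $J\ge4$ stations, the critical load is exactly $1/(J-1)$ if vehicles that find no free charger leave. It lies between $1/J$ and $1/(J-1)$ if they queue in order of arrival. Hence no positive load is safe for all trees. The failure occurs on a line of stations with widely separated rates and sizes, where the rule keeps generating waves of congestion.
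\end{abstract}

\maketitle

\section{Introduction and model}

An electric vehicle occupies a charger for a long time, so a driver who finds every nearby charger taken faces a long delay. When stations are large and demand is known, such delays are easy to avoid: one splits each stream of vehicles at random so that every station is underloaded. Demand is seldom known, however, and it is tempting to route on observed occupancy instead.

Yudovina and Michailidis \cite{YM} proposed a rule of this kind, Freest Charger Shortest Queue (FCSQ). A linear program first selects a tree of efficient routes, the \emph{basic activities}. Within that tree, each vehicle goes to the station with the largest fraction of free chargers. The rule is meant to spread the free chargers evenly, and it gave the smallest maximal delay of the three algorithms simulated in \cite{YM}. In this paper we ask: \emph{up to what load does FCSQ ensure that almost no vehicle has to wait?}

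The closest earlier work is by Stolyar and Yudovina \cite{SY}, whose Longest-Queue Freest-Server rule routes like FCSQ while servers are free. They showed that the balanced point of the fluid model can be locally unstable on a tree, and that the diffusion-scaled stationary distributions can then escape to infinity. (A priority rule avoids the fluid instability \cite{LAP}.) These results concern a neighborhood of the balanced point. They leave open how far the system strays from it, and in particular whether an underloaded station ever fills. We know of no earlier bound on the safe load for general trees and rates.

We show that with $J\ge 4$ stations, the occupancy of a station can repeatedly climb to almost $J-1$ times its balanced value. The mechanism is as follows. Place the stations along a line, and let each vehicle type charge quickly at the station on its left and slowly at the station on its right. Suppose that the quick vehicles normally fill a fraction $\rho$ of each station. If slow vehicles fill a fraction $x$ of station $k$, its quick vehicles are diverted to station $k+1$. There they are slow, and they displace the quick vehicles of that station. The diversion stops only when station $k+1$ is as full as station $k$ would be \emph{with its quick vehicles back}, that is, at occupancy $x+\rho$. Thus a wave travels down the line and gains $\rho$ at each station. The main work is to show that the network launches such waves by itself, at a frequency that does not vanish as the stations grow.

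There are parallels in online scheduling. Greedy assignment to unrelated machines loses a factor of the order of the number of machines \cite{AAFPW}, and we borrow from that setting the idea of charging each job to its best machine. Greedy assignment of temporary jobs is also known to perform badly \cite{ABK}. Those lower bounds rely on an adversarial input, whereas our input is stationary. Self-sustained oscillations under stationary input are known in FIFO networks with feedback, even at low load \cite{Bramson}, and in a many-server fluid model whose activities form a cycle \cite{PW}. Our network has neither feedback nor cycles.

\subsection{Modeling Assumptions}
There are finitely many vehicle types $i$ and $J$ stations $j$. The parameters are arrival rates $\lambda_i>0$, charging rates $\mu_{ij}\ge0$, and rational sizes $N_j\ge1$. The scale $r$ tends to infinity through the integers for which all $rN_j$ are integers.

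\begin{assumption}
In the $r$th system, station $j$ has $rN_j$ chargers and type $i$ arrives as a Poisson process of rate $r\lambda_i$. Each vehicle has an exponential requirement $S$ of mean one, and its charging time at $j$ is $S/\mu_{ij}$. All arrival processes and requirements are independent. The system starts empty.
\end{assumption}

\begin{assumption}
The \emph{activities}, that is, the pairs $(ij)$ with $\mu_{ij}>0$, form a tree on the set of types and stations.
\end{assumption}

A forest can be treated one component at a time.

\begin{assumption}
Every choice that the algorithm leaves open may be randomized and may depend on the observed history. It may not depend on future arrivals or on unfinished requirements.
\end{assumption}

These assumptions are in force throughout. Section~\ref{sec:policy} describes the policy and states the results. Section~\ref{sec:below} proves the guarantee at low load. Section~\ref{sec:above} constructs the network on which the policy fails and analyzes its limiting dynamics. Section~\ref{sec:disc} discusses consequences and open questions. The Appendix transfers the limiting dynamics to the stochastic system.

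\section{The routing policy and its critical load}\label{sec:policy}

The \emph{load} $\rho$ of a network is the value of the load-balancing program
\begin{subequations}\label{LP}
\begin{alignat}{2}
&\text{minimize } && \max_j \sum_i \frac{\lambda_{ij}}{\mu_{ij}N_j}\\
&\text{s.t. } && \sum_j\lambda_{ij}=\lambda_i \quad \forall i,\qquad \lambda_{ij}\ge0,
\end{alignat}
\end{subequations}
whose variables are indexed by the activities. Fix an optimal solution $\lambda^*$ and put $w_{ij}=\lambda^*_{ij}/(\mu_{ij}N_j)$, so that $\sum_i w_{ij}\le\rho$. An activity is \emph{basic} if $\lambda^*_{ij}>0$. Let $u_j(t)$ be the fraction of chargers of station $j$ that are busy.

\medskip\noindent{\bf FCSQ Algorithm:}
\begin{enumerate}
\item An arriving vehicle of type $i$ inspects the stations with $\mu_{ij}>0$.
\item If one of them has a free charger, it starts charging at one with the smallest $u_j$.
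\item Otherwise it is \emph{blocked}. In the \emph{queueing version} it joins the queue of one of these stations, chosen by any rule. Stations serve their queues in order of arrival and without idling. In the \emph{loss version} a blocked vehicle leaves.
\end{enumerate}

The queueing version includes the rule of \cite{YM} that compares estimated waiting times. Let $L(t)$ count the vehicles blocked by time $t$. Let $\overline P_r$ and $\underline P_r$ be the upper and lower limits, as $t\to\infty$, of the blocked fraction $\BE L(t)/(tr\sum_i\lambda_i)$.

\begin{theorem}\label{thm:safe}
Suppose that $J\rho<1$, or that $J\ge2$, $(J-1)\rho<1$ and the loss version is used. Then $\overline P_r=O(e^{-cr})$ for some $c>0$.
\end{theorem}

\begin{theorem}\label{thm:fail}
Let $J\ge4$ and $\rho_0>1/(J-1)$. There is a network with $J$ stations and load less than $\rho_0$, whose activities form a path, with the following properties. The program \eqref{LP} has a unique solution, which makes every activity basic and loads all stations equally. In both versions of FCSQ, for all rules of breaking ties and choosing queues,
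\[
\liminf_{r\to\infty}\underline P_r>0 .
\]
\end{theorem}

Define the \emph{critical load} $\rho_c(J)$ as the supremum of the $\rho_0$ such that $\overline P_r\to0$ for all trees with $J$ stations and load below $\rho_0$, and for all such rules. For $J\ge4$ the two theorems give
\[
\rho_c(J)=\frac1{J-1}\ \ \text{(loss version)},\qquad
\frac1J\le\rho_c(J)\le\frac1{J-1}\ \ \text{(queueing version)}.
\]
In contrast, random splitting in the proportions $\lambda^*_{ij}/\lambda_i$ blocks an exponentially small fraction at every load $\rho<1$. This is Theorem~\ref{thm:safe} with $J=1$, applied to each station.

\section{Loads below the critical value}\label{sec:below}

For a nonnegative process $X$, write $\av X=\limsup_{t\to\infty}t^{-1}\int_0^t\BE X(s)\,ds$. Call $X$ \emph{negligible} if $\av X=O(e^{-cr})$ for some $c>0$. Call a time-dependent event \emph{rare} if its indicator is negligible.

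\subsection{The case $J\rho<1$}
Put $\gamma_i=\min_j\lambda_i/(\mu_{ij}N_j)$, and choose a minimizing station $h(i)$, the \emph{home} of type $i$. At its other stations, type $i$ is a \emph{guest}. A minimum is at most a weighted average, so
\begin{equation}\label{gamma}
\gamma_i\le\sum_jw_{ij}.
\end{equation}
Draw an arrow from $h(i)$ to every station where $i$ is a guest. A directed walk traces a non-backtracking walk in the activity tree, so there are no directed cycles. We may therefore define recursively
\begin{equation}\label{H}
H_j=\sum_{i:\,h(i)=j}\gamma_i+\max_{i\text{ guest at }j}H_{h(i)},
\end{equation}
an empty maximum being zero. This is a sum of $\gamma_i$ over distinct types, so $H_j\le J\rho$ by \eqref{gamma}. Let $d_j\le J$ be the number of stations on a longest directed path ending at $j$.

\begin{lemma}\label{lem:chain}
In both versions, for every $j$ and $\epsilon>0$,
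\[
\av{\one\{u_j\ge H_j+4d_j\epsilon\}}=O(e^{-\epsilon^2r/2}).
\]
\end{lemma}

\begin{proof}
We use induction on $d_j$, and may assume $H_j+4d_j\epsilon\le1$. Put
\[
N=rN_j,\qquad G=\sum_{i:\,h(i)=j}\gamma_i,\qquad z=H_j-G+4(d_j-1)\epsilon .
\]
Call a guest sent to $j$ \emph{ordinary} if it finds $u_j<z$, and \emph{exceptional} otherwise. Ordinary guests never wait, and at most $\lceil zN\rceil$ of them are present at any time. An exceptional guest of type $i$ finds $u_{h(i)}\ge u_j\ge z$. By induction, exceptional guests arrive at long-run rate $O(re^{-\epsilon^2r/2})$.

Consider an auxiliary station that serves in order of arrival and has $N'=N-\lceil zN\rceil$ chargers. For large $r$ we have $N'\ge(G+3\epsilon)N$. Feed it with copies of the exceptional guests and of \emph{all} vehicles whose home is $j$, wherever they really go. Each copy has the charging time that the vehicle would have at $j$.

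A vehicle that really uses $j$ starts no later than its copy. This follows by induction on the order of arrival. When the copy starts, at most $N'-1$ earlier copies remain, so at most $N'-1$ of their originals remain at $j$. If the vehicle were still waiting, no later arrival would have started at $j$. At most $N'-1+\lceil zN\rceil<N$ chargers would then be busy, which is impossible.

Let $B(t)$ be the number of busy auxiliary chargers. Let $I(t)$ be the number of copies with home $j$ that would be present if nobody waited. It is Poisson with mean increasing to $GN$, and $B\ge\min(I,N')$. The work done cannot exceed the work brought in, so $\av B\le GN+O(re^{-\epsilon^2r/2})$. The Poisson tail bound now gives
\[
\av{B-\min(I,N')}=O(re^{-\epsilon^2r/2}),\qquad \BP\bigl(I\ge(G+\epsilon)N\bigr)\le e^{-\epsilon^2r/2}.
\]
By Markov's inequality, $B<(G+2\epsilon)N$ outside a fraction $O(e^{-\epsilon^2r/2})$ of the time. At such times the auxiliary station has no queue. Hence $Nu_j\le B+\lceil zN\rceil<(H_j+4d_j\epsilon)N$.
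\end{proof}

If $J\rho<1$, then all $H_j<1$, so every station is rarely full. Since arrivals are Poisson, the first case of Theorem~\ref{thm:safe} follows.

\subsection{The case $(J-1)\rho<1$, loss version}
Put $3\epsilon=1-(J-1)\rho$. Call a type \emph{flexible} if it has at least two stations, and \emph{dedicated} otherwise. Every station has a flexible type. We first show that a nearly full station holds more than the nominal number of \emph{every} one of its flexible types.

Let $(ij)$ be an activity with $i$ flexible, and let $H_j^{(i)}$ be the right side of \eqref{H} with the term of type $i$ omitted. It is a sum of $\gamma_{i'}$ over distinct types in the component of $j$ in the tree with $i$ deleted. This component has at most $J-1$ stations, so \eqref{gamma} gives
\[
H_j^{(i)}\le(J-1)\rho-w_{ij}.
\]
The types other than $i$ rarely occupy more than a fraction $H_j^{(i)}+\epsilon$ of station $j$. Indeed, nobody waits, so the types with home $j$ are dominated by their Poisson infinite-server counts. For the guests, take the threshold $z=\epsilon/3+\max H_{h(i')}$, the maximum being over guests $i'\ne i$. Those admitted below it number at most $\lceil zrN_j\rceil$. The others arrive at an exponentially small rate by Lemma~\ref{lem:chain}, so their number is negligible. Thus, outside a rare event, $u_j\ge1-\epsilon$ implies that type $i$ holds at least a fraction $w_{ij}+\epsilon$ of station $j$.

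Dedicated types can fall below their nominal number through losses. Replace each lost dedicated vehicle by a ghost, which uses no charger and stays for the vehicle's charging time. The vehicles and ghosts of a dedicated type together form an infinite-server queue. Let $D_j(t)$ and $\Gamma_j(t)$ be the total departure intensities of the vehicles and of the ghosts at $j$. Put $\Lambda_j=\sum_i\lambda^*_{ij}$ and $3c=\epsilon\min\mu_{ij}$, the minimum being over activities. Outside a rare event,
\begin{equation}\label{dep}
u_j\ge1-\epsilon\quad\Longrightarrow\quad D_j\ge r\Lambda_j+2cr-\Gamma_j .
\end{equation}

Choose $\kappa>0$ so that $\kappa D_j\le cr$ always, and define
\[
\Phi(u)=e^{-\kappa r(1-u)},\qquad V=\sum_j\ \sum_{0\le m<rN_ju_j}\Phi\Bigl(\frac m{rN_j}\Bigr).
\]
An arrival of type $i$ increases $V+L$ by the minimum of $\Phi(u_j)$ over its stations, whether or not it is lost. This is at most $\sum_j(\lambda^*_{ij}/\lambda_i)\Phi(u_j)$. A departure from $j$ decreases $V$ by at least $(1-\kappa)\Phi(u_j)$. Since $V\ge0=V(0)$, we obtain from \eqref{dep}
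\begin{equation}\label{loss}
\begin{split}
\BE L(t)&\le\BE\int_0^t\sum_j\Phi(u_j)(r\Lambda_j-D_j+cr)\,ds\\
&\le\BE\int_0^t\Bigl(\sum_j(\Gamma_j-cr)^++R\Bigr)ds
\end{split}
\end{equation}
with $R$ negligible. Every departing ghost was lost earlier, so $\BE\int_0^t\sum_j\Gamma_j\,ds\le\BE L(t)$. Together with \eqref{loss}, this shows that $\min(\Gamma_j,cr)$ is negligible. Hence $\{\Gamma_j>cr\}$ is rare. As $\BE\Gamma_j^2=O(r^2)$, the Cauchy--Schwarz inequality shows that $(\Gamma_j-cr)^+$ is negligible. Now \eqref{loss} completes the proof of Theorem~\ref{thm:safe}.

\section{Loads above the critical value}\label{sec:above}

\subsection{The network}
Let $n=J-1\ge3$. Fix the following constants in the order given.
\begin{enumerate}
\item A rational $K$ with $\max(n-1,1/\rho_0)<K<n$, and $\epsilon\in(0,1/8]$ with $n(1-\epsilon)>K$.
\item A rational $\theta>0$ with $4nK\theta/\epsilon\le1/2$. Put $\sigma_k=\theta^{k-2}$ for $2\le k\le n$, and $T_0=4nK/(\epsilon\sigma_n)$.
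\item A rate $b>0$ with $bKT_0\le\epsilon/2$. Then $bK<\epsilon\sigma_n/4$.
\item A rate $0<\beta\le\min(b,1/8)$ so small that $n\beta b^{2-n}\le1$ and
\begin{equation}\label{beta}
K(1+t)^ne^{-bt}\le\beta^2\quad\text{for all } t\ge\beta^{-1}\log(5/4).
\end{equation}
Put $\eta=\beta^2/64$ and $\alpha=1-\eta$.
\end{enumerate}
The last parameter is a large integer $a$, chosen in the Appendix. Write $\sigma_1=a\alpha$, $\alpha_1=\alpha$ and $\alpha_k=1$ for $k\ge2$. Write $b_k=b$ for $k<n$ and $b_n=\beta$.

The stations are $0,\dots,n$, with sizes $N_k=Km_k$, where
\[
m_0=m_1=1,\qquad m_k=am_{k-1}/\sigma_k\quad(k\ge2).
\]
The types are $1,\dots,n$. Type $k$ can use stations $k-1$ and $k$, with
\[
\lambda_k=a\alpha_km_{k-1}=\sigma_km_k,\qquad \mu_{k,k-1}=a,\qquad\mu_{k,k}=b_k .
\]

We check the claims about \eqref{LP}. Send a fraction $p_k$ of type $k$ to station $k$. All loads equal $\ell/K$ if and only if
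\[
p_1=1-\ell/\alpha,\qquad p_{k+1}=1-\ell+\sigma_kp_k/b\quad(k<n),\qquad\sigma_np_n/\beta=\ell .
\]
Use the first two relations to define the $p_k$ as functions of $\ell$. At $\ell=0$ we have $\sigma_np_n/\beta>\ell$. At $\ell=\alpha$ we have $\sigma_np_n/\beta\le n\eta b^{2-n}/\beta\le1/64<\ell$. So there is a solution with $0<\ell<\alpha$, and it satisfies $0<p_1<\dots<p_n=\beta\ell/\sigma_n<1$.

On a tree there are weights $\nu_j>0$ such that $\nu_j/(\mu_{ij}N_j)$ depends only on $i$. The $\nu$-weighted sum of the loads is then the same for every routing. Hence the balanced routing is the unique optimum. All activities are basic, and $\rho=\ell/K<\rho_0$.

\subsection{The limit $a\to\infty$}
Let $f_k$ and $g_k$ be the numbers of vehicles of types $k+1$ and $k$, respectively, that are charging at station $k$, divided by $rm_k$. These are the quick and the slow vehicles, and $g_0=f_n=0$. FCSQ compares the \emph{levels} $y_k=f_k+g_k=Ku_k$. A station is full at level $K$.

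For large $a$, the quick vehicles adjust almost instantly. Lemma~\ref{lem:limit} in the Appendix shows that, as long as few vehicles are blocked or leave a queue, the system is close to a path of the following kind.

A \emph{limit path} consists of functions $g_1,\dots,g_n$ from a time interval to $[0,K]$. Put $y_n=g_n$ and, for $k=n-1,\dots,1$,
\begin{equation}\label{clamp}
f_k=\min\{(y_{k+1}-g_k)^+,1\},\qquad y_k=f_k+g_k .
\end{equation}
We require:
\begin{itemize}
\item[(P1)] for $1\le k<n$, the function $g_{k+1}$ is Lipschitz, and almost everywhere $g_{k+1}'=\sigma_{k+1}(1-f_k)-b_{k+1}g_{k+1}$;
\item[(P2)] $e^{bt}g_1(t)$ is nondecreasing, and is constant on every open interval where $y_2>\alpha$;
\item[(P3)] $y_1\ge\alpha$ almost everywhere.
\end{itemize}
Note that \eqref{clamp} implies
\begin{equation}\label{sandwich}
\min(g_n,1)\le y_k\le\max_{l\ge k}g_l .
\end{equation}

The next lemma says that a wave grows, that the last station drains, and that draining it from a high level launches a wave too large to fit.

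\begin{lemma}\label{lem:wave}
\begin{itemize}
\item[(i)] Suppose a limit path on $[0,T_0]$ has $g_q(0)\ge A\ge3/4$ for some $q<n$, and $g_l(0)\le1$ for all $l>q$. Then $g_n$ reaches $A+(n-q)(1-\epsilon)$.
\item[(ii)] There is $T_1$ such that every limit path on $[0,T_1]$ has $g_n\le\alpha$ at some time.
\item[(iii)] Let $T_2=T_0+T_1+1$. No limit path on $[0,T_2]$ has $g_n(0)\ge5/4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $A_k=A+(k-q)(1-\epsilon)$ and $t_q=0$. Let $t_{k+1}$ be the first time from $t_k$ on at which $g_{k+1}\ge A_{k+1}$. We show inductively that $t_{k+1}\le t_k+4K/(\epsilon\sigma_{k+1})$.

This deadline is at most $4nK/(\epsilon\sigma_{k+1})\le T_0$. Between $t_k$ and the deadline we therefore have $g_k\ge A_k-\epsilon/2$. We also have $g_l\le1+4nK\theta/\epsilon\le3/2<A_{k+1}$ for $l\ge k+2$. As long as $g_{k+1}<A_{k+1}$, \eqref{sandwich} gives $y_{k+1}\le A_{k+1}$, and so $f_k\le1-\epsilon/2$. Then $g_{k+1}'>\epsilon\sigma_{k+1}/4$. Since $0\le g_{k+1}\le K$, this cannot last until the deadline.

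(ii) Suppose that $g_n>\alpha$ and $g_n\ge1-\zeta$ on an interval starting at $0$, where $\zeta\ge0$. By \eqref{sandwich}, $y_2>\alpha$ and $1-f_k=1-y_k+g_k\le\zeta+g_k$. Thus, almost everywhere on the interval,
\begin{equation}\label{decay}
g_1(t)\le Ke^{-bt},\qquad g_{k+1}'\le\zeta+g_k-b_{k+1}g_{k+1}.
\end{equation}
Take $\zeta=\eta$ and compare with the corresponding linear equations started from $K$. The resulting bound on $g_n$ converges to a limit that is at most $n\eta b^{2-n}/\beta\le1/64$. It falls below $\alpha$ at some time $T_1$.

(iii) Let $\tau\le T_1$ be the first time at which $g_n=1$. Since $g_n'\ge-\beta g_n$, we have $\tau\ge\beta^{-1}\log(5/4)$. By \eqref{decay} with $\zeta=0$ and by \eqref{beta}, $g_k(\tau)\le\beta^2$ for $2\le k<n$. At time $\tau+s$, with $0\le s\le\beta/8$, (P1) gives
\[
g_k\le\beta^2+s\quad(2\le k<n),\qquad g_n\ge1-\beta s .
\]
The first bound covers $k=n-1$ because $n\ge3$. Hence $1-f_{n-1}\le\beta^2+2s\le3\beta/8$, and $g_n'\le-\beta/2$. For $\beta/16\le s\le\beta/8$ we get $g_n\le1-\beta^2/32$, so $g_2,\dots,g_n$ are all below $\alpha$. By (P3) and \eqref{sandwich}, $g_1\ge\alpha\ge1-\epsilon$ at one of these times. Part (i) with $q=1$ now drives $g_n$ to $n(1-\epsilon)>K$, a contradiction.
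\end{proof}

This does not yet prove Theorem~\ref{thm:fail}. The fluid model still has its balanced equilibrium, and it may have other invariant sets without waves. In the Appendix we show that, for large $a$, a fluctuation that starts the waves is exponentially more likely than one that stops them. Comparing such exponents is the idea of Freidlin and Wentzell \cite{FW}, but we need none of their theorems.

\section{Discussion and future work}\label{sec:disc}

It is recommended in \cite{YM} that the basic activity graph have large connected components, so that spare chargers are pooled. Under FCSQ this has a price: the load that is safe in the worst case is inversely proportional to the number of stations in a component. For a particular network, Lemma~\ref{lem:chain} gives the sufficient condition $\max_jH_j<1$, which can be checked in one pass over the tree.

Theorem~\ref{thm:fail} is a worst-case statement. Its network has widely separated rates and sizes, our lower bound on the blocked fraction is very small, and we do not show that the first wave arrives quickly. It would be useful to know the critical load when the ratios of the charging rates are bounded.

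Two gaps remain. We have not determined where in $[1/J,1/(J-1)]$ the critical load of the queueing version lies. Also, our construction needs four stations. In the loss version every load below one is safe for $J\le2$, but for $J=3$ we know only that every load below $1/2$ is safe.

\appendix
\section{Proof of Theorem~\ref{thm:fail}}

We use the network of Section~\ref{sec:above}. Cut time into blocks of length $T=2T_0+T_1+3$, which does not depend on $a$. Call a block \emph{high} if $g_n>3/2$ at some time in it.

For each activity at station $k$, count the vehicles sent along it and the completions on it. (In the loss version, regard a lost vehicle as sent to one of its full stations.) Compensate these counting processes and divide by $rm_k$. Call the resulting martingale \emph{fast} if it belongs to type $k+1$ at station $k$, or to the arrivals of type $1$ at station $1$. Call it \emph{slow} otherwise. The underlying intensities are at most $aKrm_k$ and $Krm_k$, respectively.

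Given $\delta>0$, a block is \emph{good} if, within it,
\begin{itemize}
\item[(G1)] none of the stations $0,\dots,n-2$ is ever full;
\item[(G2)] each slow martingale oscillates by at most $\delta$, and each fast one oscillates by at most $\delta$ on every interval of length $1/a$.
\end{itemize}
Let $E_m$ be the event that block $m$ is high, and $B_m$ the event that it is not good.

For some $c>0$ that depends on $\delta$ but \emph{not on $a$}, we have
\begin{equation}\label{bad}
\limsup_{M\to\infty}\frac1M\sum_{m<M}\BP(B_m)=O(e^{-cr}),
\end{equation}
where the implied constant may depend on $a$. For (G2), apply the exponential inequality for compensated counting processes to the whole block and to $O(aT)$ intervals of length $1/a$. In each case the compensator is at most $KTrm_k$, the deviation is of order $\delta rm_k$, and $m_k\ge1$.

For (G1), note that the home of type $k$ is station $k-1$. So $H_k\le(n-1)/K<1$ for $k\le n-2$. By Lemma~\ref{lem:chain} these stations are rarely full, with an exponent independent of $a$. Once full, a station remains so for at least an exponential time of rate $O(r)$. Passing from the fraction of time to the fraction of blocks therefore costs only a factor $O(r)$. This proves \eqref{bad}.

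The theorem follows from two lemmas, whose proofs we postpone.

\begin{lemma}[Waves persist]\label{lem:persist}
There are $\delta>0$ and $a_0$ such that the following holds for $a\ge a_0$. If block $m$ is high and blocks $m$ and $m+1$ are good, then block $m+1$ is high, and more than $\delta r$ vehicles are blocked or leave a queue during the two blocks.
\end{lemma}

\begin{lemma}[Waves start cheaply]\label{lem:start}
For every $c>0$ there is $a_1$ such that the following holds for $a\ge a_1$ and all large $r$. Given any history up to its start, a block is high or violates (G1) with probability at least $\frac14e^{-cr/2}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Take $\delta$ from Lemma~\ref{lem:persist}, then $c$ from \eqref{bad}, and then fix $a\ge\max(a_0,a_1)$. The lemmas give
\[
\BP(E_{m+1})\ge\BP(E_m)+\tfrac14e^{-cr/2}\,\BP(E_m^c)-\BP(B_m)-2\BP(B_{m+1}).
\]
Average over $m$ and use \eqref{bad}. The long-run average of $\BP(E_m^c)$ is then $O(e^{-cr/2})$. So Lemma~\ref{lem:persist} applies to a fraction $1-o(1)$ of the indices $m$. A blocked vehicle is counted for at most four indices: two when it is blocked and two when it leaves its queue. Hence
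\[
\liminf_{r\to\infty}\underline P_r\ge\frac{\delta}{4T\sum_k\lambda_k}>0 .\qedhere
\]
\end{proof}

It remains to prove the lemmas. Call an interval \emph{quiet} if it lies in one good block or two consecutive ones, and at most $\delta r$ vehicles are blocked or leave a queue during it. Let $v_k(t)$ be the conditional probability that a type $k$ arrival at time $t$ is sent to station $k$. For almost every $t$, it equals $1$ if $y_k<y_{k-1}$ and $0$ if $y_k>y_{k-1}$. Let $rZ(t)$ count the type $1$ vehicles sent to station $1$.

For $s<t$ in a quiet interval, writing $\Delta$ for the increment over $(s,t]$, we have
\begin{align}
\Delta f_k&=a\int_s^t\bigl(\alpha_{k+1}(1-v_{k+1})-f_k\bigr)+O\bigl(\delta+\delta a(t-s)\bigr)\quad(k<n),\label{ef}\\
\Delta g_k&=\int_s^t(\sigma_kv_k-b_kg_k)+O(\delta)\quad(k\ge2),\label{eg}\\
\Delta g_1&=\Delta Z-b\int_s^tg_1+O(\delta),\qquad
\Delta Z=a\alpha\int_s^tv_1+O\bigl(\delta+\delta a(t-s)\bigr).\label{eg1}
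\end{align}
The implied constants are absolute. Variation of constants in \eqref{ef}, with the error term integrated by parts, gives
\[
f_k(t)=e^{-a(t-s)}f_k(s)+a\alpha_{k+1}\int_s^te^{-a(t-u)}\bigl(1-v_{k+1}(u)\bigr)\,du+O(\delta).
\]
Let $[t-w,t]$ be quiet and put $\chi=Ke^{-aw}+O(\delta)$. Then $f_k(t)\le\alpha_{k+1}+\chi$. Moreover, for every real $z$,
\begin{alignat}{2}
f_k(t)&\le z^++\chi&&\text{if $v_{k+1}=1$ whenever $f_k>z$ on $[t-w,t]$},\label{drain}\\
f_k(t)&\ge\min(z,\alpha_{k+1})-\chi\quad&&\text{if $v_{k+1}=0$ whenever $f_k<z$ on $[t-w,t]$}.\label{fill}
\end{alignat}
To see this, take $s$ to be the last time in $[t-w,t]$ with $f_k\le z$, respectively $f_k\ge z$, or $s=t-w$ if there is none. The jumps of $f_k$ are $O(\delta)$.

\begin{lemma}\label{lem:limit}
Take sample paths on quiet intervals of a fixed length, along a sequence with $a\to\infty$ and $\delta\to0$. A subsequence converges to a limit path, pointwise for $g_1$ and uniformly for $g_2,\dots,g_n$.
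\end{lemma}

\begin{proof}
Shift the intervals to start at $0$. Convergence of a subsequence follows from \eqref{eg}, \eqref{eg1} and the theorems of Arzel\`a--Ascoli and Helly. In the limit, $g_2,\dots,g_n$ are Lipschitz and $e^{bt}g_1$ is nondecreasing.

Put $w=a^{-1/2}$. If $y_{k+1}-g_k=z+o(1)$ on $[t-w,t]$, then \eqref{drain} and \eqref{fill} give
\begin{equation}\label{track}
f_k(t)=\min(z^+,\alpha_{k+1})+o(1).
\end{equation}
Apply this for $k=n-1,\dots,2$ in turn. We obtain \eqref{clamp} for these $k$ up to $o(1)$, uniformly away from time $0$. This step does not involve type $1$.

Let $t>0$ be a continuity point of the limit $g_1$. Since $Z$ is monotone, the prelimit $g_1$ varies by $o(1)$ on $[t-2w,t]$. So \eqref{track} gives \eqref{clamp} for $k=1$, and then $f_0(t)\to\min(y_1(t),\alpha)$.

Dividing \eqref{ef} by $a$ shows that $\int_s^t(\alpha_{k+1}(1-v_{k+1})-f_k)\to0$. With \eqref{eg}, this yields (P1). Dividing \eqref{eg1} by $a$ shows that $\int_s^tv_1\to0$. Hence $\min(y_1,\alpha)=\alpha$ almost everywhere, which is (P3).

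Finally, work uniformly in $t$ away from $0$. By \eqref{eg1}, $g_1\le g_1(t)+o(1)$ on $[t-w,t]$. So \eqref{fill} applies with $k=1$ and $z=y_2(t)-g_1(t)-o(1)$, and gives $y_1\ge\min(y_2,1)-o(1)$. Also $y_0\le\alpha+o(1)$. On a compact interval where the limit $y_2$ exceeds $\alpha$, we therefore eventually have $y_1>y_0$, and $Z$ is constant. This proves (P2).
\end{proof}

We need one more observation, valid for small $\delta$:
\begin{equation}\label{clear}
\text{if $g_n\le3/2$ on $[s,t]$, within two good blocks, then $[s+T_0,t]$ is quiet.}
\end{equation}
Indeed, on $[s,t]$ only station $n-1$ can be full, so nobody is blocked. That station may have inherited a queue. While the queue lasts, $v_n=1$. Equation \eqref{eg} for $k=n$ holds because station $n$ is not full, so $g_n$ grows at rate at least $\sigma_n/2$, up to an error $O(\delta)$. The queue is therefore gone within time $4/\sigma_n\le T_0$.

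\begin{proof}[Proof of Lemma~\ref{lem:persist}]
By Lemmas~\ref{lem:limit} and~\ref{lem:wave}(iii), for small $\delta$ and large $a$ no quiet interval of length $T_2$ starts with $g_n\ge5/4$. Applying this from a time in block $m$ with $g_n>3/2$ gives the second assertion.

Suppose that block $m+1$ is not high. Let $s$ be the supremum of the times in block $m$ with $g_n>3/2$. By \eqref{clear}, the interval $[s+T_0,s+T_0+T_2]$ is quiet. But $g_n(s+T_0)\ge3/2-\beta KT_0-O(\delta)\ge5/4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Condition on the past and let the block be $[0,T]$. Choose $\omega\in(0,\eta]$ so small that
\[
W=8K\omega^{-1}\log(K/\omega)\quad\text{satisfies}\quad32\,\omega^2W\le c/2 .
\]
Let $\xi$ be the first time from $T_0+1$ on at which $g_n\le\alpha+\omega$, capped at $T_0+T_1+1$. Let $\BQ$ be the law under which type $1$ arrives at rate $ra(\alpha+4\omega)$, instead of $ra\alpha$, during the window $(\xi,\xi+W/a]$. Its relative entropy with respect to $\BP$ is at most
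\[
rW\frac{(4\omega)^2}{2\alpha}\le16\,\omega^2Wr\le cr/4 .
\]

Define good blocks using the $\BQ$-martingales and a tolerance $\delta'$. Equations \eqref{ef}--\eqref{eg1} then hold with $\alpha$ replaced by $\alpha+4\omega$ during the window. We claim that, for small $\delta'$ and large $a$, every good block is high.

The claim implies the lemma. For fixed $a$ and $\delta'$, the $\BQ$-probability of (G2) tends to one as $r\to\infty$, uniformly in the past. So the event $F$ of the lemma has $\BQ(F)\ge1/2$. The entropy inequality $\BQ(F)\log(1/\BP(F))\le cr/4+\log2$ then gives $\BP(F)\ge\frac14e^{-cr/2}$.

If the claim fails, there is a sequence of good blocks with $a\to\infty$, $\delta'\to0$ and $g_n\le3/2$ throughout. By \eqref{clear}, $[T_0,T]$ is quiet. By Lemmas~\ref{lem:limit} and~\ref{lem:wave}(ii), eventually $g_n(\xi)\le\alpha+\omega$.

We show that eventually $\max_{k<n}g_k\ge3/4$ at some time in the window. Suppose not. Relation \eqref{clamp} for $k\ge2$ holds up to $o(1)$ whatever type $1$ does, so $y_2\le\alpha+\omega+o(1)$ in the window. There $g_1$ is less than $3/4$ and is nondecreasing up to $o(1)$. Put $w=a^{-1}\log(K/\omega)$, so that $Ke^{-aw}=\omega$. Apply \eqref{drain} at station $1$ with $z=\alpha+\omega-g_1(t-w)+o(1)$. For $t\ge\xi+w$ in the window, this gives
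\[
y_1(t)\le\alpha+2\omega+g_1(t)-g_1(t-w)+o(1).
\]
Now apply \eqref{drain} at station $0$. For $t\ge\xi+2w$ in the window,
\[
f_0(t)\le\alpha+3\omega+g_1(t)-g_1(t-2w)+o(1).
\]
Integrating over the window, and using $f_0\le K$ on its initial part, we get
\[
a\int f_0\le(\alpha+3\omega)W+4K\log(K/\omega)+o(1).
\]
By \eqref{ef} and \eqref{eg1}, the increase of $f_0+g_1$ over the window is
\[
(\alpha+4\omega)W-a\int f_0+o(1)\ge4K\log(K/\omega)-o(1)>2K .
\]
This is impossible, since $f_0+g_1\le2K$.

Finally, apply Lemma~\ref{lem:limit} to the interval of length $T_0$ that follows the window. The limit path has $g_n(0)\le\alpha+\omega\le1$, and $g_q(0)\ge3/4$ for some $q<n$. Take the largest such $q$. By Lemma~\ref{lem:wave}(i), $g_n$ reaches $7/4-\epsilon>3/2$. This contradiction proves the claim.
\end{proof}

\begin{thebibliography}{9}

\bibitem{AAFPW} J.~Aspnes, Y.~Azar, A.~Fiat, S.~Plotkin, and O.~Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{J. ACM}, vol.~44, pp.~486--504, 1997.

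\bibitem{ABK} Y.~Azar, A.~Z. Broder, and A.~R. Karlin, ``On-line load balancing,'' \emph{Theoret. Comput. Sci.}, vol.~130, pp.~73--84, 1994.

\bibitem{Bramson} M.~Bramson, ``Instability of FIFO queueing networks with quick service times,'' \emph{Ann. Appl. Probab.}, vol.~4, pp.~693--718, 1994.

\bibitem{FW} M.~I. Freidlin and A.~D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed. Springer, 2012.

\bibitem{PW} O.~Perry and W.~Whitt, ``Chattering and congestion collapse in an overload switching control,'' \emph{Stochastic Systems}, vol.~6, pp.~132--210, 2016.

\bibitem{SY} A.~L. Stolyar and E.~Yudovina, ``Systems with large flexible server pools: Instability of `natural' load balancing,'' \emph{Ann. Appl. Probab.}, vol.~23, pp.~2099--2138, 2013. arXiv:1012.4140.

\bibitem{LAP} A.~L. Stolyar and E.~Yudovina, ``Tightness of invariant distributions of a large-scale flexible service system under a priority discipline,'' \emph{Stochastic Systems}, vol.~2, pp.~381--408, 2012.

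\bibitem{YM} E.~Yudovina and G.~Michailidis, ``Socially optimal charging strategies for electric vehicles,'' arXiv:1304.2329, 2013.

\end{thebibliography}

\end{document}
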